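# Gluing Networks of Causal Abstractions: A Local-to-Global Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal abstraction network (CAN) replaces the single ground-truth model of causal inference with many subjective models, related by constructive linear abstractions. We ask when a ground truth exists nevertheless: one acyclic model that explains every agent and every abstraction between agents. We assume that the abstractions are interventionally consistent through maps between exogenous variables, and that the agents share their mixture contexts. Their mechanisms may be nonlinear and their noise arbitrary.

On a tree-like network, we prove that a ground truth exists if and only if the agents' causal orders can be chosen coherently. This condition is purely graphical and can be tested in polynomial time. The ground truth is explicit, and its size is linear in the number of agent variables for a fixed number of contexts. It may need hidden confounding, but it can be taken Markovian and linear Gaussian when the agents are. Tree-likeness is sharp: every other connected shape carries a coherent network that has no ground truth, yet is observationally identical to one that does. For linear Gaussian agents, we also give an exact criterion on every connected shape.

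## 1. Introduction

Causal inference usually starts from a *ground truth*. One structural causal model (SCM; Pearl, 2009) generates the environment, and every analyst describes that model at some resolution. D'Acunto and Battiloro (2025) proposed to abandon this starting point. In their *relative* view, each agent holds a subjective model, and only the relations among these models are given. The *causal abstraction network* (CAN) of D'Acunto, Di Lorenzo and Barbarossa (2025) makes the proposal concrete. Its nodes are mixture causal models (MCMs), and its edges are constructive linear causal abstractions (CLCAs).

This leaves a basic question open. Suppose that every edge of a CAN is exactly right. *Is there one causal model of which all the agents are abstractions, compatibly with the edges?* When there is, the network describes a single ground truth after all. When there is not, its causal knowledge is irreducibly relative. The global sections of a CAN do not settle the matter. They have at most the dimension of the coarsest agent, whereas a ground truth must contain everything that any agent knows.

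For probability distributions, Vorob'ev (1962) answered the corresponding question: consistent marginals always have a joint law exactly when their overlap pattern is acyclic. For causal models, there is already a difficulty with two agents. Suppose that two analysts decompose the same market return, one by industry and one by country. An intervention on an industry acts on a part of every country, and the second model says nothing about such an action. A ground truth must respond correctly to the interventions of both analysts while remaining acyclic.

We solve this problem for tree-like networks with interventionally consistent edges and shared contexts. There, the only obstruction is a disagreement about causal order. We also show that every other connected shape admits a further obstruction, which observational data cannot reveal.

**Roadmap.** Sec. 2 reviews earlier work, Sec. 3 lists our contributions, and Sec. 4 fixes the setting. Sec. 5 presents the local-to-global theorem and its converse. Sec. 6 gives procedures for deciding whether a ground truth exists. Secs. 7 and 8 discuss limitations and open problems. The proofs are in App. A.

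## 2. Related Works

We use constructive abstraction in the sense of Beckers and Halpern (2019), who build on Rubenstein et al. (2017). Massidda et al. (2024) characterize linear abstractions between linear SCMs and describe all refinements of *one* model. Parts (b) and (c) of our Lem. 1 adapt their results on connectivity and exogenous maps. Categories of causal abstractions are studied by Englberger and Dhami (2025) and Lorenz and Tull (2026). Existing results on CANs concern global sections, diffusion and the learning of edges (D'Acunto, Di Lorenzo and Barbarossa, 2025, 2026).

The closest causal question is the *causal marginal problem*, which asks for a joint model of overlapping sets of variables (Gresele et al., 2022). Schooltink and Zennaro (2026) connect it with models at several resolutions. Bradley et al. (2014), Friedenberg and Halpern (2018) and Alrajeh et al. (2020) study the merging of experts' models, where cycles can also arise. In our problem, the variables of the joint model are themselves unknown and must be constructed. Wu et al. (2026) study a different local-to-global problem, for generative mechanisms along one causal graph.

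Local-to-global principles for distributions go back to Vorob'ev (1962) and were put in sheaf-theoretic form by Abramsky and Brandenburger (2011). Tree-like posets are due to Chen (2019). He proved that they are the connected finite shapes on which the ability to glue two objects implies the ability to glue a whole diagram. We use his induction, and our converse adapts the decomposition in his Prop. 17. What must be supplied is a way to glue two causal models, together with a causal counterexample. Our gluing formula is an additive analogue of the junction-tree factorization (Lauritzen, 1996). Our order condition corresponds, after reversing the orders, to the rigid surjections of Ramsey theory (Prömel and Voigt, 1986).

## 3. Contributions

We make three contributions, under assumptions (A1)–(A3) below.

First, we prove a *gluing theorem*. A tree-like CAN with arbitrary mechanisms has a ground truth exactly when it is coherent (Thm. 5). The construction tolerates approximately consistent mechanisms (Cor. 6).

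Second, we prove a *converse*. Every connected shape that is not tree-like carries a coherent linear Gaussian CAN without a ground truth (Thm. 7). The two results give a causal counterpart of Vorob'ev's theorem (Cor. 8).

Third, we give *decision procedures*. On tree-like shapes, the question is decided in polynomial time from the graphs and partitions alone (Prop. 9). For linear Gaussian agents on any connected shape, it reduces to linear programs and semidefinite feasibility problems (Thm. 10).

## 4. Background

**Mixture causal models.** An MCM on $d$ real variables has an exogenous variable $Z$ in a standard Borel space and measurable assignments $X_a=f_a(X,Z)$. A *context* $s(Z)\in[S]$ selects a directed acyclic graph (DAG), and each assignment depends on $X$ only through the parents in that DAG. Every context has positive probability. An SCM is the case $S=1$. Local activation variables count as part of $Z$, and hidden confounding is allowed.

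The *residual* of $a$ is $r_a(x,z)=x_a-f_a(x,z)$. The equation of $a$ *holds* at $x$ if its residual vanishes.

An MCM is *linear Gaussian* if $Z=(s,\varepsilon)$ and its equations are $B^sX=\varepsilon$. Here $I-B^s$ is the matrix of causal coefficients, and $\varepsilon$ is Gaussian given $s$, possibly degenerate. Such a model is *Markovian* if the coordinates of $\varepsilon$ are independent given $s$.

**Causal abstraction.** A matrix $V$ is *constructive* if it has exactly one nonzero entry in each column and at least one in each row. The support of row $b$ is the *block* of the high-level variable $b$. The semantic embedding principle (SEP; D'Acunto, Zennaro, Felekis and Di Lorenzo, 2025) requires $VV^\top=I$.

A CLCA from $X$ to $X'$ consists of a constructive $V$ and a measure-preserving map $\gamma$ between the exogenous spaces. It must be *interventionally consistent* (IC): for almost every $z$,

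$$V\,X^{\mathrm{do}(x)}(z)=X'^{\,\mathrm{do}(Vx)}(\gamma(z))\tag{1}$$

for every assignment $x$ to a union of blocks, including the empty one.

**Lemma 1.** *Fix $z$ and $z'=\gamma(z)$.*

*(a) Eq. (1) holds for all interventions if and only if, for all $x\in\mathbb R^d$ and all $b$,*

$$\text{the equations in block }b\text{ hold at }x\ \Longrightarrow\ \text{the equation of }b\text{ holds at }Vx.\tag{2}$$

*(b) In that case, if $f'_b(\cdot,z')$ depends on $a$, then every variable in block $a$ has a child in block $b$.*

*(c) For a CLCA between linear Gaussian SCMs, $\gamma$ is almost surely the matrix $C=B'VB^{-1}$, which vanishes wherever $V$ does. With this choice, (2) holds for every noise vector.*

*Proof.* See App. A.

**Causal abstraction networks.** The *shape* of a CAN is a finite poset $([N],\leqslant)$, where $i\leqslant j$ means that agent $j$ abstracts agent $i$. Shapes are connected throughout. Agent $i$ has an MCM on $d_i$ variables, and $n=\sum_id_i$. We assume the following.

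- **(A1)** Each relation $i\leqslant j$ carries a CLCA $(V_{ji},\gamma_{ji})$ satisfying SEP. These compose: $V_{ki}=V_{kj}V_{ji}$ and, almost surely, $\gamma_{ki}=\gamma_{kj}\gamma_{ji}$.
- **(A2)** The agents have the same $S$ contexts, and the maps $\gamma_{ji}$ preserve them.
- **(A3)** The agents' DAGs have no idle edges. For almost every exogenous value, each assignment depends on each of its parents.

## 5. Ground Truths of a Causal Abstraction Network

This section has three steps:

- Sec. 5.1 defines ground truths and the order condition that they impose.
- Sec. 5.2 shows that this condition suffices on tree-like shapes.
- Sec. 5.3 shows that it suffices on no other shape.

### 5.1 Ground truths and coherence

**Definition 2 (Ground truth).** A *ground truth* of a CAN is an MCM together with a CLCA $(V_i,\gamma_i)$ to each agent, satisfying SEP, such that $V_j=V_{ji}V_i$ and almost surely $\gamma_j=\gamma_{ji}\gamma_i$ whenever $i\leqslant j$.

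We place no restriction on its number of variables, its contexts, its mechanisms or its noise.

Let $\pi_{ji}(a)$ be the variable of agent $j$ whose block contains $a$. A *thread* is a choice $\omega=(\omega_i)$ of one variable per agent with $\pi_{ji}(\omega_i)=\omega_j$. Define

$$\mathcal V=\{(x_i)\in\mathbb R^n:\ V_{ji}x_i=x_j\text{ for all }i\leqslant j\}.$$

By SEP, $\mathcal V$ contains the kernel of the connection Laplacian, which is given by $x_i=V_{ji}^\top x_j$. A *thread vector* is an element of $\mathcal V$ whose support is a thread. If we stack the matrices $V_i$ of a ground truth, each column is a thread vector.

A total order on low-level variables *induces* one on high-level variables: $a$ precedes $b$ when the last variable of block $a$ precedes the last variable of block $b$. The blocks may interleave. Induced orders are compatible with composition of abstractions.

**Definition 3 (Coherence).** A CAN is *coherent* if, in every context, the agents' DAGs have topological orders such that the order of agent $i$ induces that of agent $j$ whenever $i\leqslant j$.

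> **Example 1.** A coarse agent has two independent standard Gaussian variables $X,Y$ and no edges. One fine agent splits $Y=(Y_1+Y_2)/\sqrt2$, with $Y_1=X+\varepsilon_1$ and $Y_2=-X+\varepsilon_2$. Another splits $X=(X_1+X_2)/\sqrt2$, with $X_1=Y+\varepsilon_1'$ and $X_2=-Y+\varepsilon_2'$. Each agent's noises are independent standard Gaussians, so both abstractions are IC. The first agent forces $X$ before $Y$, and the second forces $Y$ before $X$. The network is not coherent.

### 5.2 The local-to-global theorem

**Definition 4 (Tree-like shape; Chen, 2019).** A poset is *tree-like* if it has a maximal element $c$ such that, for every connected component $K$ left after removing $c$, the poset $K$ is tree-like and $K_c=\{i\in K:i\leqslant c\}$ is nonempty and connected.

A single point is tree-like. So is every shape whose transitive reduction is a tree, including chains and stars, and every shape with a finest agent. Topologically, a connected shape is tree-like exactly when the order complex of each down-closed subset has simply connected components (Chen, 2019, Cor. 21, with the order reversed).

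**Theorem 5.** *A CAN with tree-like shape has a ground truth if and only if it is coherent. In that case:*

*(i) there is a ground truth with $S$ contexts and at most $(S+1)n$ variables;*

*(ii) if the agents are Markovian linear Gaussian, there is a Markovian linear Gaussian ground truth with $S$ contexts and at most $(2S+1)n$ variables.*

*Proof.* See App. A.

To glue two agents over a shared abstraction, we merge the last variables of corresponding blocks. The residual of the merged variable is the sum of the two fine residuals minus the coarse one, with suitable weights. When either agent intervenes, IC makes the other agent's residual cancel the coarse one.

> **Example 2.** We omit the normalization required by SEP. Let one agent have $X_1=Z_1$ and $X_2=f(X_1,Z_2)$. Let another have $Y_1=Z_3$ and $Y_2=g(Y_1,Z_4)$. They share only the total, so we couple their noises to make both observational totals equal to the same $Z_0$. The glued model has variables $X_1,Y_1$ and
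> $$G=f(X_1,Z_2)+g(Y_1,Z_4)-Z_0 .$$
> The agents read it through $X_2=G+Y_1$ and $Y_2=G+X_1$. Under $\mathrm{do}(X_1=x)$ we still have $Y_1+g(Y_1,Z_4)=Z_0$, and hence $X_2=f(x,Z_2)$. The second agent's interventions work symmetrically.

**Remark (Confounding can be forced).** Let two agents each have two independent variables and no edges. The variables are uniform on $\{0,1\}$ and $\{0,2,4\}$ for the first agent, and on $\{0,3\}$ and $\{0,1,2\}$ for the second. Both sums are uniform on $\{0,\dots,5\}$, so the normalized sum is a shared abstraction.

Suppose that an SCM with one independent noise per variable is a ground truth. Let $Z_{ab}$ collect the noises in the intersection of the first agent's block $a$ and the second agent's block $b$. By (2), the first agent's variables are functions of the rows of $(Z_{ab})$, and the second's are functions of the columns. The totals agree, so uniqueness of the Hoeffding decomposition gives independent $\xi_{ab}$ whose row and column sums are these variables, up to constants. Then $\xi_{11}$ or $\xi_{21}$ takes two values at distance $3$. Neither $\{0,1\}$ nor $\{0,2,4\}$ contains such a pair, a contradiction. Thus Gaussianity cannot simply be dropped from (ii).

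The construction also tolerates errors in the mechanisms.

**Corollary 6.** *Let the shape be tree-like and the DAGs coherent. Weaken IC to the requirement that, for almost every $z$ and all $x$ and $b$,*

$$|r_{j,b}(V_{ji}x,\gamma_{ji}(z))|\le\kappa\max_{a:\,\pi_{ji}(a)=b}|r_{i,a}(x,z)|+\delta.$$

*Then there is an MCM with maps as in Def. 2, except that IC is replaced by this bound with constants $\kappa'$ and $c\delta$. Here $\kappa'$ and $c$ depend only on $\kappa$, the matrices $V_{ji}$ and the DAGs.*

*Proof.* See App. A.

### 5.3 Shapes that are not tree-like

Call a CAN *order-preserving* if, in every context and for all $i\leqslant j$, an edge $a\to a'$ of agent $i$ implies that $\pi_{ji}(a)$ equals, or is an ancestor of, $\pi_{ji}(a')$. This excludes the cancellations in Example 1. For linear models, it follows from the faithfulness assumptions of Massidda et al. (2024).

> **Example 3.** Let $X_1,X_2$ be standard Gaussian with correlation $1/2$. They are generated by $X_1\to X_2$ in the model $\mathsf M^{\to}$ and by $X_2\to X_1$ in the model $\mathsf M^{\leftarrow}$. In both models,
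> $$X_3=X_1+\varepsilon_3,\qquad X_4=X_1+\varepsilon_4,\qquad X_5=-X_1+X_2+X_3+X_4+\varepsilon_5,$$
> with independent standard Gaussian noises. The equations of $X_4,X_5$ imply
> $$X_4+X_5=(X_1+X_2+X_3)+2\varepsilon_4+\varepsilon_5.$$
> Hence the normalized sums over $\{1,2,3\}$ and $\{4,5\}$ abstract both models to the same two-variable SCM $\mathsf R$. Symmetrically, the sums over $\{1,2,4\}$ and $\{3,5\}$ abstract both to an SCM $\mathsf R'$. The normalized total abstracts all four to a one-variable SCM $\mathsf O$.
>
> By Thm. 5, the two fine models can be glued over $\mathsf R$, or over $\mathsf R'$. They cannot be glued over both. Doing so forces their variables to coincide, and they disagree on whether $X_1$ causes $X_2$.

**Theorem 7.** *Every shape that is not tree-like carries a coherent, order-preserving CAN with the following properties.*

*(i) The agents are Markovian linear Gaussian SCMs with nondegenerate noise and at most five variables.*

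*(ii) There is no ground truth. This remains so if it may be any family of interventional distributions and (1) is required only in distribution.*

*(iii) Another CAN, with the same matrices $V_{ji}$ and the same observational distributions, has a ground truth.*

*Proof.* See App. A.

By (iii), no test based on the connection Laplacian, or on the smoothness or global sections of observational distributions, can decide whether a ground truth exists.

**Corollary 8.** *For a connected shape, the following are equivalent:*

*(i) it is tree-like;*

*(ii) every coherent CAN on it has a ground truth;*

*(iii) every order-preserving CAN on it has a ground truth.*

*Proof.* See App. A.

## 6. Deciding Whether a Ground Truth Exists

### 6.1 Tree-like shapes

Coherence can be tested by removing sinks from all the DAGs together, one thread at a time.

> **Algorithm 1: Peeling** (for one context)
>
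> 1. Set $K_i=\emptyset$ for every agent $i$.
> 2. Call a variable of agent $i$ *free* if all its children lie in $K_i$.
> 3. If some thread $\omega$ of free variables has $\omega_i\notin K_i$ for some $i$, add $\omega_j$ to $K_j$ for every $j$ and return to step 2.
> 4. Accept if every $K_i$ contains all the variables of agent $i$.

**Proposition 9.** *On a tree-like shape, Alg. 1 can be run in time polynomial in $n$. Whatever choices it makes, it accepts in every context if and only if the CAN has a ground truth.*

*Proof.* See App. A.

### 6.2 Arbitrary shapes

On other shapes, the coefficients matter too. Let the agents be linear Gaussian, and let $\mathbb B^s$ be the block-diagonal matrix formed by the $B_i^s$. A thread supports at most one thread vector up to scale. Fix such a vector $t_\omega$ whenever it exists. A set $\Omega$ of these threads is *admissible* if:

- **(a)** there are $\lambda_\omega>0$ with $\sum_{\omega\in\Omega}\lambda_\omega t_{\omega,i}t_{\omega,i}^\top=I$ for every agent $i$;
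- **(b)** in every context $s$, the set $\Omega$ can be listed so that, for each $\omega$, some $v\in t_\omega+\mathrm{span}\{t_{\omega'}:\omega'\text{ listed before }\omega\}$ has $\mathbb B^sv$ supported inside $\omega$.

**Theorem 10.** *Consider a CAN of linear Gaussian MCMs on any connected shape. If there is an admissible set, there is a greatest one, $\Omega^\star$. The CAN has a ground truth if and only if $\Omega^\star$ exists and, in each context, some Gaussian law on $\mathrm{span}\{t_\omega:\omega\in\Omega^\star\}$ has the agents' observational distributions as its marginals. In that case it has a linear Gaussian ground truth, not necessarily Markovian.*

*Proof.* See App. A.

The proof computes $\Omega^\star$ by linear programming and Gaussian elimination. The remaining condition is linear in the means and a semidefinite feasibility problem in the covariances. There are at most $\prod_id_i$ threads, so these problems have polynomial size when the number of agents is fixed.

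## 7. Discussion

On tree-like shapes, the existence of a ground truth is a structural matter. Once the edges are IC, it depends only on the DAGs and the partitions. In particular, order-preserving chains, stars and trees are always compatible with a single ground truth. Irreducible relativity requires either an abstraction that hides a causal influence, as in Example 1, or a shape that is not tree-like, as in Example 3.

The results have limitations. The abstractions are linear and use every low-level variable. For nonlinear agents, (1) is stronger than equality of interventional distributions. It is also stronger than the observational alignment used to learn CANs. Our ground truths may have degenerate noise, and we do not claim that they are unique or identifiable. Beyond tree-like shapes, our criterion covers only linear Gaussian agents, and its cost can be exponential in their number.

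## 8. Conclusions and Future Works

Coherent networks of constructive linear abstractions always glue into one causal model on tree-like shapes, and on no other connected shape. It remains to find an exact criterion for nonlinear agents on general shapes, and to treat abstractions that are nonlinear or discard variables. Another open problem is to describe the causal conclusions shared by all ground truths of a network.

## Appendix A. Proofs

**Proof of Lemma 1.** (a) Suppose that the equations in block $b$ hold at $x$. Then $x$ is the solution under the intervention that fixes all other blocks at their values in $x$, so (1) gives (2). Conversely, (2) shows that the image of an intervened solution satisfies every high-level equation that is not intervened on. By acyclicity, it is the high-level solution.

(b) Choose $y,\tilde y$ that differ only at $a$ and have $f'_b(y,z')\ne f'_b(\tilde y,z')$. Given $k$ in block $a$, lift them to low-level vectors that differ only at $k$. In each lift, solve the equations of block $b$ with the other coordinates fixed. If $k$ had no child in block $b$, the two solutions would agree on that block. Then (2) would give $f'_b(y,z')=f'_b(\tilde y,z')$.

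(c) The empty intervention gives $\gamma(\varepsilon)=C\varepsilon$. The residual vectors satisfy

$$B'Vx-C\varepsilon=C(Bx-\varepsilon).\tag{3}$$

As $x$ varies, $Bx-\varepsilon$ ranges over $\mathbb R^d$. So (2) is equivalent to the support condition on $C$, which does not involve $\varepsilon$. ∎

An *amalgam* of arrows $M'\to M^0\leftarrow M''$ is an object with arrows to $M'$ and $M''$ that make the square commute. A *cone* over a diagram is an object with an arrow to each of its objects, commuting with the diagram. The next lemma is Chen's (2019, Prop. 19), with two additions that follow from its proof.

**Lemma 11.** *In a category where amalgams exist, every tree-like diagram has a cone. If a set-valued functor sends the chosen amalgams to fiber products, it sends this cone bijectively onto the compatible families. In a tree-like diagram of surjections, every element belongs to a compatible family.*

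*Proof.* Take $c$ as in Def. 4. By induction, each remaining component $K$ has a cone $G_K$. The composite $G_K\to M_i\to M_c$ is the same for comparable elements of $K_c$. Since $K_c$ is connected, it is the same for all $i\in K_c$. Amalgamate the $G_K$ over $M_c$, one after another. If there are no components, take $M_c$.

A compatible family consists of an element at $c$ and, for each $K$, a compatible family on $K$ that maps to it. This proves the second claim. The third follows because the projections of a fiber product of surjections are surjective. ∎

An *ordered system* is a finite totally ordered set of real variables with equations $x_a=f_a(x)$, where each $f_a$ depends only on earlier variables. An *arrow* between ordered systems is a constructive matrix that satisfies (2) and under which the source order induces the target order. Arrows compose.

**Lemma 12.** *Ordered systems have amalgams whose value space is the fiber product of the value spaces. The matrices and the order of the amalgam depend only on the given matrices and orders. Its assignments are linear combinations of coordinates and of the given assignments composed with linear maps.*

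*Proof.* Let the three systems have assignments $f_a$, $g_b$ and $h_c$. Write the two arrows as

$$(V'x)_c=\sum_{a\in A_c}u_ax_a,\qquad (V''y)_c=\sum_{b\in B_c}v_by_b .$$

Let $a_c$ and $b_c$ be the last elements of the blocks $A_c$ and $B_c$. Put $A_c^-=A_c\setminus\{a_c\}$ and $B_c^-=B_c\setminus\{b_c\}$.

*Variables.* Take the disjoint union of the two fine sets of variables. Identify $a_c$ with $b_c$, and call the merged element $c$. The two orders agree on the merged elements, because both induce the coarse order. They therefore have a common total extension, which we fix.

*Maps.* For a vector $w$ on this set, define $x(w)$ and $y(w)$ by $x_a=w_a$ for $a\in A_c^-$, by $y_b=w_b$ for $b\in B_c^-$, and by

$$u_{a_c}x_{a_c}=w_c+\sum_{b\in B_c^-}v_bw_b,\qquad v_{b_c}y_{b_c}=w_c+\sum_{a\in A_c^-}u_aw_a .$$

Both maps are constructive. The block of $a_c$ is $\{c\}\cup B_c^-$, and the block of $b_c$ is $\{c\}\cup A_c^-$. Each has last element $c$, so the maps induce the given orders. Moreover,

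$$(V'x(w))_c=(V''y(w))_c=w_c+\sum_{a\in A_c^-}u_aw_a+\sum_{b\in B_c^-}v_bw_b=:p_c(w).$$

Every pair $(x,y)$ with $V'x=V''y$ comes from exactly one $w$.

*Equations.* For the unmerged variables, impose $w_a=f_a(x(w))$ and $w_b=g_b(y(w))$. Their right-hand sides involve only earlier coordinates. For a merged variable, put

$$\rho'_c=u_{a_c}\bigl(x_{a_c}-f_{a_c}(x)\bigr),\qquad \rho''_c=v_{b_c}\bigl(y_{b_c}-g_{b_c}(y)\bigr),\qquad \rho^0_c=p_c-h_c(p).$$

As a function of $w$, each of these equals $w_c$ plus a function of earlier coordinates. Hence

$$\rho'_c(w)+\rho''_c(w)-\rho^0_c(w)=0\tag{4}$$

is an assignment for $w_c$ in terms of earlier coordinates.

*Consistency.* By symmetry, it suffices to check (2) for the map $w\mapsto x(w)$. It is immediate for unmerged $a$. For $a_c$, suppose that (4) and the equations of all $b\in B_c^-$ hold at $w$.

Let $\tilde w$ be obtained by subtracting $\rho''_c(w)$ from coordinate $c$. Then $y(\tilde w)$ satisfies the equation of $b_c$. It differs from $y(w)$ only at $b_c$, so it still satisfies the equations of $B_c^-$, whose elements precede $b_c$. Property (2) for $V''$ now gives

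$$0=\rho^0_c(\tilde w)=\rho^0_c(w)-\rho''_c(w).$$

By (4), $\rho'_c(w)=0$, which is the equation of $a_c$. ∎

**Lemma 13.** *On a tree-like shape, let $C_{ji}$ be matrices that compose and that vanish wherever $V_{ji}$ does. Let $D_i$ be nonnegative diagonal matrices with $C_{ji}D_iC_{ji}^\top=D_j$. Then there are at most $n$ vectors $e\in\mathbb R^n$, each supported inside a thread and satisfying $C_{ji}e_i=e_j$, such that $D_i=\sum_ee_ie_i^\top$ for all $i$.*

*Proof.* Consider finite sets with nonnegative weights. An arrow from $D'$ to $D^0$ is a surjection $\pi$ together with scalars $u_a$ such that $D^0(c)=\sum_{\pi(a)=c}u_a^2D'(a)$. Scalars multiply under composition.

Take two arrows to $D^0$, with fibers $A_c,B_c$ and scalars $u_a,v_b$. We build an amalgam on the pairs $(a,b)\in A_c\times B_c$.

- If $D^0(c)>0$, give $(a,b)$ the weight $D'(a)D''(b)/D^0(c)$. Use the scalar $v_b$ toward $a$ and $u_a$ toward $b$. Both composite scalars equal $u_av_b$.
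- If $D^0(c)=0$, use the weight $1$ and the scalars $\sqrt{D'(a)/|B_c|}$ and $\sqrt{D''(b)/|A_c|}$. Both composite scalars vanish.

Lem. 11 gives a cone. Each of its elements determines a thread. Its scalars, multiplied by the square root of its weight, form a vector $e$ on that thread. These vectors have all the required properties, except possibly their number. The identities for the $D_i$ amount to $n$ scalar equations. By Carathéodory's theorem for cones, at most $n$ of the vectors suffice after rescaling. ∎

**Proof of Theorem 5.**

**($\Rightarrow$)** Fix a context of the agents. Choose an exogenous value of the ground truth that maps to this context and at which IC and (A3) hold for every agent. Take a topological order of the ground truth at that value. By Lem. 1(b), it induces a topological order for each agent. Since $V_j=V_{ji}V_i$, these orders induce one another. This direction holds on any shape.

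**($\Leftarrow$)** *Step 1: the exogenous variable.* Standard Borel probability spaces have amalgams, with arrows taken to be measure-preserving maps up to null sets. Indeed, one couples the two spaces conditionally independently over the third. Lem. 11 gives an exogenous variable $Z$ with maps $\gamma_i$ that commute with the $\gamma_{ji}$. Almost surely, all the $\gamma_i(Z)$ have the same context, which we take as the context of $Z$.

*Step 2: a core for each context.* Fix $s$ and coherent orders. Call a tuple $z=(z_i)$ in context $s$ *valid* if (2) holds for every relation $i\leqslant j$ at $(z_i,z_j)$. The tuple $(\gamma_i(Z))$ is almost surely valid.

A valid tuple gives a diagram of ordered systems. Lems. 11 and 12 give a cone with equations $w_k=F_k^s(w,z)$, whose stacked matrix $T^s$ is a bijection onto $\mathcal V$. So $T^s$ has at most $n$ columns, each a thread vector. The matrix $T^s$ and the order do not depend on $z$. The function $F^s$ is measurable, and it is linear in $w$ and the noise vectors when the agents are linear.

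*Step 3: common variables satisfying SEP.* Let $t$ range over the columns of $T^1,\dots,T^S$. For small $\eta>0$, the matrices

$$D_i=I-\eta^2\sum_tt_it_i^\top$$

are diagonal and nonnegative. By SEP, $V_{ji}D_iV_{ji}^\top=D_j$. Apply Lem. 13 with $C_{ji}=V_{ji}$, and discard zero vectors. Each remaining vector is a thread vector, because the shape is connected and $V_{ji}$ is nonzero throughout its blocks.

Let $T$ have these vectors and all the $\eta t$ as its columns. There are at most $(S+1)n$ of them. Let $V_i$ consist of the rows of $T$ that belong to agent $i$. Then $V_i$ is constructive, $V_iV_i^\top=I$, and $V_j=V_{ji}V_i$.

*Step 4: the equations.* In context $s$, call the variables that come from $T^s$ *core* variables. Place all other variables first and give them the equation $x_k=0$. Put $w(x)=(T^s)^{-1}Tx$. For a core variable $k$, the coordinate $w_k(x)$ equals $\eta x_k$ plus a linear function of non-core variables. Hence the equations

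$$w_k(x)=F^s_k\bigl(w(x),(\gamma_i(Z))_i\bigr)\tag{5}$$

define acyclic assignments for the core.

Suppose that the equations in the block of variable $a$ of agent $i$ hold at $x$. Then the core equations in that block hold at $w(x)$. By Step 2, the equation of $a$ holds at $(T^sw(x))_i=V_ix$. Lem. 1(a) gives IC, which proves (i).

*Step 5: Markovian linear Gaussian agents.* In context $s$, the exogenous maps are the matrices $C_{ji}$ of Lem. 1(c). Every tuple of noise vectors compatible with them is valid. The tuple $m$ of noise means is compatible. Apply Lem. 13 to the diagonal noise covariances to obtain at most $n$ vectors $e^r$, supported inside threads $\omega^r$.

Each $\omega^r$ supports a thread vector. To see this, apply the last claim of Lem. 11 to the coordinate lines along the thread. Add these thread vectors, for every context, to the list of vectors $t$ in Step 3. This adds at most $Sn$ variables.

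In context $s$, give the variables added for that context the equations $x_r=\xi_r$, where the $\xi_r$ are independent standard Gaussians. In (5), replace the exogenous tuple by

$$z(x)=m+\sum_rx_re^r .$$

The result is a Markovian linear Gaussian model. Define $\gamma_i=m_i+\sum_r\xi_re_i^r$. These maps produce the agents' noise laws and commute with the $C_{ji}$.

The tuple $z(x)$ is valid for every $x$. So if the equations in the block of $(i,a)$ hold, Step 4 gives the equation of $a$ with noise $z(x)_{i,a}$. Every $r$ with $e^r_{i,a}\neq0$ lies in that block and therefore has $x_r=\xi_r$. Thus $z(x)_{i,a}$ is coordinate $a$ of $\gamma_i$, which proves IC. ∎

**Proof of Corollary 6.** Repeat Steps 1–4 with the stated bound in place of (2). A map with constants $(\kappa_1,\delta_1)$ followed by one with constants $(\kappa_2,\delta_2)$ has constants $(\kappa_1\kappa_2,\kappa_2\delta_1+\delta_2)$.

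In Lem. 12, let $V''$ have constants $(\kappa_1,\delta_1)$, and suppose that the residuals in $\{c\}\cup B_c^-$ are at most $\theta$ in absolute value. The same $\tilde w$ gives $|\rho^0_c-\rho''_c|\le\kappa_1\theta+\delta_1$. The residual of $a_c$ is therefore at most $((1+\kappa_1)\theta+\delta_1)/|u_{a_c}|$. Step 4 only rescales residuals by $\eta$. There are finitely many such operations, and each keeps the error term linear in $\delta$. ∎

**Proof of Theorem 7.** Let $Q$ be a minimal nonempty connected down-closed subset that is not tree-like, and let $c$ be maximal in $Q$. The components of $Q\setminus\{c\}$ are down-closed, so they are tree-like by minimality. Each contains an element below $c$. Hence some component $K$ has $K_c$ disconnected. Let $U$ be one component of $K_c$. Assign the models of Example 3 as follows.

| Agents | $U$ | $K_c\setminus U$ | $Q\setminus K$ | $K\setminus K_c$ | outside $Q$ |
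|---|---|---|---|---|---|
| Model | $\mathsf M^\to$ | $\mathsf M^\leftarrow$ | $\mathsf R$ | $\mathsf R'$ | $\mathsf O$ |

The sets $U$, $K_c\setminus U$, $K$ and $Q$ are down-closed. An element of $K$ that lies below an element of $Q\setminus K$ belongs to $K_c$. So every relation receives an identity or one of the abstractions of Example 3, and these maps compose.

The CAN is order-preserving. The orders $12345$ and $21345$ on the fine models show that it is coherent. Claim (i) is immediate. Replacing $\mathsf M^\leftarrow$ by $\mathsf M^\to$ gives a CAN with ground truth $\mathsf M^\to$, which proves (iii).

For (ii), suppose that there is a ground truth, even in the weaker sense. Take a shortest path of comparabilities in $K$ from $U$ to $K_c\setminus U$, with endpoints $i$ and $i'$. Its interior is nonempty and lies in $K\setminus K_c$. Thus $V_i$ and $V_{i'}$ agree after abstraction to $\mathsf R'$. Since $i,i'\leqslant c$, they also agree after abstraction to $\mathsf R$.

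The two partitions intersect in the cells $\{1,2\},\{3\},\{4\},\{5\}$. So each ground-truth variable has the same cell and the same weight under $V_i$ and $V_{i'}$. In particular, rows $3,4,5$ of the two matrices agree, as do the sums of their first two rows.

Intervene with values $x$ on all the variables in the cell $\{1,2\}$. The mean of $X_3$ is $(V_ix)_1$ according to agent $i$, and $(V_{i'}x)_1$ according to agent $i'$. So the first rows agree, and $V_i=V_{i'}$. Now intervene on the block of $X_1$ so that $X_1=1$. The mean of $X_2$ must be both $1/2$ and $0$, a contradiction. ∎

**Proof of Corollary 8.** By Thms. 5 and 7, it remains to show that an order-preserving CAN on a tree-like shape is coherent. Fix a context, and count each variable among its own descendants. Write $\omega\preceq\omega'$ if $\omega'_i$ is a descendant of $\omega_i$ for every $i$. Extend this partial order on threads to a total order.

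By Lem. 11, every variable lies on a thread. Order each agent's variables by their last threads. These orders induce one another. It remains to check that they are topological.

Let $a\to b$ be an edge of agent $k$, and let $\omega$ be the last thread through $a$. Each $\pi_{ji}$ maps the descendants of $\omega_i$ into those of $\omega_j$, by order preservation. It maps them onto those of $\omega_j$, by Lem. 1(b) and (A3). Lem. 11, applied to these sets of descendants, gives a thread $\omega'\succ\omega$ through $b$. Hence $a$ precedes $b$. ∎

**Proof of Proposition 9.** If the algorithm accepts, order each agent's variables in the reverse of the order in which they entered $K_i$. A variable enters only after its children, so these orders are topological. Variables enter along threads, so the orders induce one another. Acceptance in every context therefore gives coherence, and Thm. 5 applies.

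Conversely, take a ground truth, ordered as in the first part of the proof of Thm. 5. Suppose that some $K_i$ is incomplete. Let $k$ be the last ground-truth variable whose thread is not contained in $(K_i)$. The block of any child of a variable on this thread contains a variable later than $k$. That child has therefore already been added. So the thread is free, and the algorithm continues.

There are at most $n$ rounds. To carry out step 3, start from the sets $F_i$ of free variables. For $i\leqslant j$, repeatedly delete from $F_i$ the elements whose image is not in $F_j$, and from $F_j$ the elements with no preimage in $F_i$. No free thread is lost. At the end $\pi_{ji}(F_i)=F_j$, so by Lem. 11 every survivor lies on a free thread. A thread through a chosen survivor is found by fixing one agent's variable at a time and pruning again. All of this takes polynomial time. ∎

**Proof of Theorem 10.** The union of two admissible sets is admissible. For (a), average the weights. For (b), concatenate the lists and omit repetitions. This gives $\Omega^\star$.

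To compute it, start from all threads that support a thread vector. Repeatedly discard those that have positive weight in no nonnegative solution of the equations in (a). Also discard those that a greedy listing in (b) fails to reach in some context. Every admissible set survives these operations, and a nonempty fixed point is admissible.

**($\Rightarrow$)** Let $T$ be the stacked matrix of a ground truth, and let $\Omega$ be the set of threads of its columns. SEP gives (a).

Fix a context and an exogenous value as in the first part of the proof of Thm. 5. Read the ground-truth variables from last to first, and list the threads as they first appear. Let $x$ be the observational solution, and let $x'$ be the solution when variable $k$ is set to $x_k+1$. Then $v=T(x'-x)$ is column $k$ plus a combination of the columns of later variables.

If $(i,a)$ is not on the thread of $k$, the equations in its block hold at both $x$ and $x'$. By (2), $(B_i^sv_i)_a=0$. This proves (b), after rescaling $v$.

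Finally, given the agents' context, $TX$ lies in the span of the $t_\omega$ and has the agents' Gaussian marginals. The Gaussian law with the same mean and covariance has both properties too.

**($\Leftarrow$)** Use one variable for each $\omega\in\Omega^\star$, and let $T$ have columns $\sqrt{\lambda_\omega}\,t_\omega$. The corresponding matrices $V_i$ are constructive, satisfy SEP, and commute with the $V_{ji}$.

In context $s$, order the variables in the reverse of the list in (b). Condition (b) gives a lower triangular matrix $A$ with unit diagonal such that column $\omega$ of $\mathbb B^sTA$ is supported inside $\omega$. Choose a Gaussian $X$ for which $TX$ has the given law, and put $\varepsilon=A^{-1}X$. Consider the SCM $A^{-1}x=\varepsilon$.

The matrix $C_i=B_i^sV_iA$ vanishes wherever $V_i$ does. It maps the law of $\varepsilon$ to the noise law of agent $i$, and it commutes with the exogenous maps of the network. By (3), the pair $(V_i,C_i)$ is IC. Mixing these SCMs with the agents' context probabilities gives a ground truth. ∎
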